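\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Halt}{\mathcal{H}}
\allowdisplaybreaks

\title{\LARGE\bf Undecidability of Parameter Convergence and Excitation Levels under Classical Adaptive Control of Linear Plants with Structured Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concurrent learning relies on finite excitation (FE) of closed-loop data. Reference replay guarantees FE in advance if an offline test holds. We show that, where this test fails, no algorithm can predict the excitation in general. We construct one fully actuated linear plant, of very large order and with structured uncertainty, that is regulated to zero by the classical adaptive law with unit gains. Its rational initial data encode a program. If the program halts, the excitation exceeds $1/2$ and the estimation error vanishes exponentially. Otherwise, the excitation stays below a prescribed small level and the estimate tends to a wrong value. Hence, parameter convergence and the attainment of an excitation threshold are undecidable, and neither the time to reach the threshold nor the settling time has a computable bound. Provided that learning starts only once FE has occurred, FE as a pure rank condition is decidable for polynomial regressors, but one rectified linear column makes it undecidable. The linear construction needs exact data. With a Lipschitz regressor and two parameters, undecidability holds throughout a half-plane of parameter values.
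\end{abstract}

\section{Introduction}
Lyapunov-based adaptive control keeps all signals bounded and drives the tracking error to zero \cite{NA}. Its stability proof does not say when the error becomes small, or whether the estimates approach the true parameters. For linear plants, parameter convergence can be guaranteed from the spectrum of the reference if this spectrum is rich enough \cite{BS}. With a poorer reference, the outcome depends on the transient.

Concurrent learning (CL) exploits the transient by storing data \cite{CJ,PKD}. It converges exponentially once a matrix built from the stored data is positive definite, which is called finite excitation (FE). Conditions of this type remain a standing hypothesis of current estimators \cite{Patil,JSS}, and they are usually monitored online. Gallegos and Aguila-Camacho \cite{GA} and Kaufmann and Reger \cite{KR} obtain FE in advance by modifying the reference. In \cite{KR}, a training segment is replayed until FE occurs. If the segment passes an offline test, this takes finite time, with an explicit bound for locally Lipschitz regressors. A loop whose reference fails the test may still collect exciting data. This raises the question of a \emph{complete} a-priori test: given the plant, the controller and the initial data, can one tell whether the loop will learn?

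In this work, we answer this question negatively for the closed loop of \cite{KR}. \emph{Our central result} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) \emph{is that parameter convergence and the attainment of an excitation threshold are undecidable for one fixed linear plant with structured uncertainty under the classical update law.} The reference is zero, the gains are identity matrices, and there are no disturbances or unmodeled dynamics. The test may even use the true parameters. The reason is that such loops can reproduce any forward-complete solution of a polynomial differential equation with rational data, and can let this solution decide whether they learn (Theorem~\ref{thm:embed}). Theorems~\ref{thm:poly}--\ref{thm:two} treat FE as a rank condition without threshold. Throughout, the data term of CL is inactive until the required excitation has been observed.\footnote{This is the schedule used in the simulation of \cite{KR}. Subsection~\ref{sec:context} discusses this restriction and the related literature.}

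\textit{Notation.} We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\otimes$ for the Kronecker product and $\mathbf e_1$ for the first unit vector. Tuples are read as column vectors. A matrix or polynomial is \emph{rational} if its entries or coefficients are. A dot denotes $\mathrm d/\mathrm dt$, and a prime denotes $\mathrm d/\mathrm ds$ for an auxiliary time $s$.

\section{Preliminaries}
Following \cite{KR}, consider the plant and the control law
\begin{equation}\label{plant}
\dot x=Y(x)\theta+u,\qquad u=-Ke-Y(x)\hat\theta+\dot x_{\mathrm r}.
\end{equation}
Here, $Y:\R^n\to\R^{n\times p}$ is locally Lipschitz, $\theta\in\R^p$ is constant, $K\succ0$, and $e=x-x_{\mathrm r}$ for a bounded $C^1$ reference $x_{\mathrm r}$. Let $\tilde\theta=\hat\theta-\theta$ and $z=(e,\tilde\theta)$.

\subsection{Classical update law}
With $\Gamma\succ0$, the law $\dot{\hat\theta}=\Gamma Y(x)^\top e$ yields
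\begin{equation}\label{loop}
\dot e=-Ke-Y(x)\tilde\theta,\qquad \dot{\tilde\theta}=\Gamma Y(x)^\top e .
\end{equation}
The function $V=\frac12\|e\|^2+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$ satisfies $\dot V=-e^\top Ke$. Thus, solutions are bounded and $e(t)\to0$ \cite{NA}. We mostly take $x_{\mathrm r}\equiv0$, $K=I$ and $\Gamma=I$, so that $e=x$ and
\begin{equation}\label{reg}
\dot x=-x-Y(x)\tilde\theta,\qquad \dot{\tilde\theta}=Y(x)^\top x .
\end{equation}
A regressor is \emph{linear} if $Y(x)=\begin{pmatrix}A_1x&\cdots&A_px\end{pmatrix}$. The plant then is the linear time-invariant system $\dot x=(\sum_l\theta_lA_l)x+u$.

\subsection{Data acquisition and finite excitation}\label{sec:data}
Data is acquired at the instants $j=1,2,\ldots$ over windows of length one. Let $\mathcal Y(j)=\int_{j-1}^jY(x(t))\,\mathrm dt$. The three methods compared in \cite{KR} record, respectively,
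\begin{equation}\label{three}
Y(x(j))^\top Y(x(j)),\quad \mathcal Y(j)^\top\mathcal Y(j),\quad \textstyle\int_{j-1}^jY(x)^\top Y(x)\,\mathrm dt .
\end{equation}
FE \emph{occurs} at the first instant $T^\star\le\infty$ at which the sum of the recorded matrices is positive definite. For the third method, the smallest eigenvalue of this sum is the value at $t=j$ of the \emph{excitation level}
\begin{equation}\label{level}
\lambda(t)=\lambda_{\min}\Big(\textstyle\int_0^tY(x(t_1))^\top Y(x(t_1))\,\mathrm dt_1\Big).
\end{equation}
CL is activated at $T^\star$, or once the smallest eigenvalue reaches a positive threshold. Before activation, the loop is \eqref{loop}. Afterwards, the frozen data adds a term to $\dot V$ that is negative definite in $\tilde\theta$, and $z\to0$ exponentially \cite[Sec.~II]{KR}. A threshold serves to guarantee the rate of this convergence.

\subsection{Decision problems}
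Let $\Halt\subset\N$ be the set of indices of those Turing machines that halt on the empty input. No algorithm decides membership in $\Halt$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there are $\kappa\in\N$ and a polynomial $P$ with integer coefficients such that, for all $m\in\N$,
\begin{equation}\label{DPRM}
m\in\Halt\iff P(m,\mathbf n)=0\ \text{ for some }\mathbf n\in\Z^\kappa .
\end{equation}
Consider a rational polynomial map $f:\R^d\to\R^d$ and
\begin{equation}\label{ode}
\mathrm dy/\mathrm d\tau=f(y),\qquad y(0)=y_0\in\Q^d .
\end{equation}

\begin{definition}
Suppose that the solution of \eqref{ode} exists on $[0,\infty)$, and let $\Sigma(\tau)=\int_0^\tau \mathbf e_1^\top y(\tau_1)\,\mathrm d\tau_1$. The solution is \emph{quiet} if $|\Sigma(\tau)|\le1$ for all $\tau\geq0$. It is \emph{firing} if $\Sigma(\tau)\to\infty$.
\end{definition}

Lemma~\ref{lem:search} in the Appendix turns \eqref{DPRM} into an equation \eqref{ode} whose solution is firing for $m\in\Halt$ and quiet for $m\notin\Halt$.

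\section{Results}
\subsection{Polynomial dynamics inside the adaptive loop of a linear plant}
We first embed \eqref{ode} into \eqref{reg}. The direction of $x$ carries the solution $y$. In the quiet case, the length of $x$ decays like $1/t$. This is square integrable, as $V$ demands, but not integrable, which leaves infinite time for the motion of the direction.

\begin{theorem}\label{thm:embed}
Let $f:\R^d\to\R^d$ be a rational polynomial map and $\delta\in(0,\frac12)\cap\Q$. There are a linear regressor with rational matrices $A_1=-I,A_2,\ldots,A_p$, a rational matrix $C$, rational vectors $\ell_0,\ell$, and a computable map $y_0\mapsto z_0$ from $\Q^d$ to $\Q^{n+p}$ with $V(z_0)=1+\frac{3\delta}{10}$ such that the following holds. If the solution of \eqref{ode} exists on $[0,\infty)$, then the solution of \eqref{reg} from $z_0$ satisfies
\begin{equation}\label{readout}
Cx(t)\big/\ell_0^\top x(t)=y(\bar\tau(t))\qquad\forall t\ge0
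\end{equation}
for a continuous, increasing $\bar\tau$ with $\bar\tau(0)=0$. Moreover:
\begin{enumerate}
\item[(i)] If $y$ is quiet, then $\bar\tau(t)\to\infty$, $\tilde\theta(t)\to(1,1,0,\ldots,0)$, $t\|x(t)\|\to2^{-1/2}$ and $\int_0^\infty\|x\|^2\mathrm dt\le\delta$. For all $t\ge0$, one has $\|x(t)\|\le\delta$ and $\ell^\top x(t)<0$.
\item[(ii)] If $y$ is firing, then $z(t)\to0$ exponentially and $\int_0^\infty\|x\|^2\mathrm dt>1$. One has $\|x(t)\|\ge\frac12$ for some $t$, and $\ell^\top x(t)>0$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prescribe a trajectory and then construct a regressor, independent of $y_0$, for which it solves \eqref{reg}.

1a) \textit{A polynomial flow on a sphere.} Let $D=\max\{1,\deg f\}$ and $\alpha=2/(1+\|y\|^2)$. Define $\tau(s)$ by $\tau'=\alpha^D$, $\tau(0)=0$. Since $\alpha$ is a continuous function of $\tau$ with values in $(0,2]$, this is an increasing bijection of $[0,\infty)$. From now on, $y$, $\alpha$ and $\Sigma$ are evaluated at $\tau(s)$. With $\zeta=\alpha y$, the vector $F=\alpha^Df(y)$ is a polynomial in $(\alpha,\zeta)$, and
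\begin{equation}\label{blockA}
\alpha'=-\alpha\,\zeta^\top F,\qquad \zeta'=\alpha F-(\zeta^\top F)\zeta .
\end{equation}
The functions $c=1/\cosh\Sigma$ and $\bar c=\tanh\Sigma$ satisfy
\begin{equation}\label{blockC}
c'=-c\bar c\,\alpha^{D-1}\zeta_1,\qquad \bar c'=c^2\alpha^{D-1}\zeta_1 .
\end{equation}
They drive a switch $(q,\bar q)$ and an amplitude $r$ through
\begin{align}
q'&=\bar q^2(4cq-1),& \bar q'&=-q\bar q\,(4cq-1),\label{blockQ}\\
r'&=\sigma r,& \sigma&=-(q+4c\bar q^2),\label{amp}
\end{align}
with $q(0)=\frac35$, $\bar q(0)=\frac45$ and $r(0)=\frac\delta2$. These solutions exist for all $s\ge0$, with $q^2+\bar q^2=1$, $\bar q>0$ and $r>0$. The rate $\sigma$ is chosen so that $\rho=rq$ obeys
\begin{equation}\label{rho}
\rho'=r(\sigma q+q')=-r .
\end{equation}
Finally, $a=1/(1+r^2)$ and $\bar a=ra$ satisfy $r\bar a=1-a$ and
\begin{equation}\label{blockR}
a'=-2\sigma a(1-a),\qquad \bar a'=\sigma\bar a(2a-1).
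\end{equation}
Each of $(\alpha-1,\zeta)$, $(c,\bar c)$, $(q,\bar q)$ and $(2a-1,2\bar a)$ is a unit vector. Hence, so is
\begin{equation}\label{xi}
\xi=\tfrac13\,(1,\,2,\,\alpha-1,\,\zeta,\,c,\,\bar c,\,q,\,\bar q,\,2a-1,\,2\bar a).
\end{equation}
By \eqref{blockA}--\eqref{amp} and \eqref{blockR}, $\xi'=\Pi(\xi)$ for a rational polynomial map $\Pi$ that does not depend on $y_0$. Since $\xi^\top\xi'=0$,
\begin{equation}\label{Omega}
\xi'=\Omega(\xi)\xi,\qquad \Omega(\xi)=\Pi(\xi)\xi^\top-\xi\,\Pi(\xi)^\top,
\end{equation}
where $\Omega$ is skew-symmetric. We call a function of $s$ \emph{admissible} if it is given by a rational polynomial in $\xi$ that does not depend on $y_0$. Sums, products and derivatives of admissible functions are admissible.

1b) \textit{Amplitudes.} Define the admissible functions
\begin{align*}
\chi&=1+q^2,& \mu&=1-(1-a)\chi,& \nu&=2\sigma a\chi+\chi',\\
\beta&=-\bar a\nu,& \eta&=\sigma\mu+\mu',
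\end{align*}
and let $h=r\mu$. Note that $\mu=(1-\rho^2)/(1+r^2)$. From \eqref{blockR}, we get $\mu'=-(1-a)\nu$. Therefore,
\begin{equation}\label{ids}
\mu'=r\beta,\qquad h'=r\eta,\qquad \mu\beta=-h\,a\nu .
\end{equation}
By \eqref{rho}, $\rho$ decreases strictly from $\rho(0)=\frac{3\delta}{10}$. Let $s^\star$ be the instant at which $\rho=-1$, with $s^\star=\infty$ if there is none. On $[0,s^\star)$, we have $0<\mu\le1$ and set $g=r\sqrt{\mu\chi}>0$. Then $g^2=\mu(r^2+\rho^2)$ and $h^2+\mu^2=\mu(1-\rho^2)$, which gives
\begin{equation}\label{energy}
g^2+h^2+\mu^2+\rho^2=1 .
\end{equation}
Physical time is introduced by
\begin{equation}\label{clock}
\dot s=h\chi=g^2/r,\qquad s(0)=0 .
\end{equation}
The function $h\chi$ is smooth, takes values in $(0,2]$ on $[0,s^\star)$, and vanishes at $s^\star$ if $s^\star<\infty$. So $s(t)$ is an increasing bijection from $[0,\infty)$ onto $[0,s^\star)$. From \eqref{rho}, \eqref{ids} and \eqref{clock},
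\begin{equation}\label{dots}
\dot\rho=-g^2,\qquad \dot\mu=g^2\beta,\qquad \dot h=g^2\eta .
\end{equation}
Differentiating \eqref{energy} then yields
\begin{equation}\label{gdot}
\dot g=(\rho-\mu\beta-h\eta)\,g .
\end{equation}

1c) \textit{The regressor.} Let $L\ge1$ bound the degrees in $\xi$ of $\chi,\mu,\beta,\eta,a\nu$ and of the entries of $\Omega$. Consider the unit vectors $w=\xi^{\otimes L}$ and $v=w\otimes w$, and let $n$ be the dimension of $v$. By \eqref{Omega},
\begin{equation}\label{S}
v'=Sv,\qquad S=\textstyle\sum_{i=1}^{2L}I^{\otimes(i-1)}\otimes\Omega\otimes I^{\otimes(2L-i)} .
\end{equation}
The matrix $S$ is skew-symmetric with entries of degree at most $L$. Because $3\xi_1=1$, any monomial can be padded with powers of $3\xi_1$. Hence, admissible functions of degree at most $L$ are rational linear forms in $w$, and those of degree at most $2L$ are rational linear forms in $v$.

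Write $\beta=b^\top w$ with a constant rational vector $b$, and put
\[
B=3^L(\mathbf e_1b^\top)\otimes I,\qquad R=3^L(\mathbf e_1w^\top-w\mathbf e_1^\top)\otimes I .
\]
The matrix $B$ is constant, and $R$ is skew-symmetric. Since $\|w\|=1$ and $\mathbf e_1^\top w=3^{-L}$, we have $Rv=3^L\mathbf e_1\otimes w-v$. Thus,
\begin{equation}\label{B}
Bv=\beta(v+Rv),\qquad v^\top Bv=\beta .
\end{equation}
The entries of the matrices
\begin{equation}\label{MN}
M=\eta I+\mu S,\qquad N=a\nu R+(\mu-\chi)S
\end{equation}
are admissible of degree at most $2L$. So there are rational linear maps $\mathsf M,\mathsf N:\R^n\to\R^{n\times n}$, independent of $y_0$, with $\mathsf M(v)=M$ and $\mathsf N(v)=N$. As $N$ is skew-symmetric, we may replace $\mathsf N$ by its skew-symmetric part. For $\vartheta=(\vartheta_1,\vartheta_2,\vartheta_3)\in\R\times\R\times\R^n$, define
\begin{equation}\label{Y}
Y(x)\vartheta=-\vartheta_1x+\vartheta_2Bx+\mathsf M(x)^\top\vartheta_3+\mathsf N(\vartheta_3)x .
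\end{equation}
This expression is bilinear in $(x,\vartheta)$. It defines a linear regressor with $p=n+2$, rational matrices and $A_1=-I$. Since $x^\top\mathsf N(\vartheta_3)x=0$,
\begin{equation}\label{YT}
Y(x)^\top x=\big(-\|x\|^2,\ x^\top Bx,\ \mathsf M(x)x\big).
\end{equation}

1d) \textit{The solution.} We claim that \eqref{reg} is solved by
\begin{equation}\label{sol}
x=g\,v,\qquad \tilde\theta=(1+\rho,\ \mu,\ h\,v),
\end{equation}
evaluated at $s(t)$. By \eqref{clock} and \eqref{S}, $\dot v=h\chi Sv$. With \eqref{dots} and $h^2\chi=g^2\mu$, we obtain
\[
\dot{\tilde\theta}=\big(-g^2,\ g^2\beta,\ g^2(\eta I+\mu S)v\big).
\]
This equals $Y(x)^\top x$ by \eqref{B}, \eqref{MN} and \eqref{YT}. For the other equation, we use \eqref{ids}, \eqref{gdot}, \eqref{B} and \eqref{MN}:
\begin{align*}
-x-Y(x)\tilde\theta&=g\big(\rho v-\mu Bv-hM^\top v-hNv\big)\\
&=g(\rho-\mu\beta-h\eta)v+gh\,(a\nu R+\mu S-N)v\\
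&=\dot g\,v+gh\chi Sv=\dot x .
\end{align*}
This proves the claim. By \eqref{energy}, $V=1+\rho$.

The functions $g\zeta$, $g\alpha$ and $-gq$ are rational linear in $x$. They define $Cx$, $\ell_0^\top x$ and $\ell^\top x$, respectively. This gives \eqref{readout} with $\bar\tau(t)=\tau(s(t))$.

1e) \textit{Quiet case.} Here, $c\ge1/\cosh1>\frac12$, so $4cq-1\ge\frac15$ whenever $q\ge\frac35$. By \eqref{blockQ}, $q$ increases to $1$. Hence, $\sigma\le-\frac35$ and $\sigma\to-1$, and $r$ decreases to zero. As $\rho=rq>0$, we have $s^\star=\infty$, $\bar\tau(t)\to\infty$ and $\ell^\top x<0$. Further, $\rho\to0$, $\mu\to1$ and $h\to0$, which is the asserted limit of $\tilde\theta$.

We have $\|x\|=g\le\sqrt2\,r\le\delta$, and \eqref{dots} gives $\int_0^\infty g^2\mathrm dt=\rho(0)\le\delta$. Lastly, $\frac{\mathrm d}{\mathrm dt}r^{-1}=-\sigma\mu\chi\to2$. Thus, $tr\to\frac12$ and $tg\to2^{-1/2}$.

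1f) \textit{Firing case.} Here, $c(s)\to0$ as $s\to\infty$. So $(\operatorname{artanh}q)'=4cq-1\to-1$, and $q$ becomes negative. From then on, $\rho<0$ and $\rho'=-r\le\rho$. Hence, $s^\star<\infty$, and $\ell^\top x(t)>0$ for all large $t$.

Since $\mu'(s^\star)=-2\bar a(s^\star)<0$, the function $h\chi$ has a negative derivative at its zero $s^\star$. By \eqref{clock}, $s^\star-s(t)$ decays exponentially. Each of $g^2$, $h$, $\mu$ and $1+\rho$ is $O(s^\star-s)$, so $z(t)\to0$ exponentially. Moreover, $\int_0^\infty g^2\mathrm dt=\rho(0)+1>1$, and
\[
g^2=(1-\rho^2)\,\frac{r^2+\rho^2}{1+r^2}\ge(1-\rho^2)\rho^2 .
\]
Thus, $g\ge\frac12$ when $\rho=-2^{-1/2}$.

1g) \textit{Rational initial data.} The vectors $v(0)$ and $\tilde\theta(0)$ are rational and computable from $y_0$. The number $g(0)^2$ is rational and independent of $y_0$, but $g(0)$ may be irrational. By Lagrange's four-square theorem, there is $o\in\Q^4$ with $\|o\|=g(0)$. Let $\hat o=o/\|o\|$.

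Replace $x$ by $\hat o\otimes x$, keep $A_1=-I$, and replace $A_l$ by the rational matrix $\hat o\hat o^\top\otimes A_l$ for $l\ge2$. This preserves \eqref{reg} and $\|x\|$, and the initial state becomes the rational vector $o\otimes v(0)$. Replacing $C,\ell_0,\ell$ by $o^\top\otimes C$, $o\otimes\ell_0$, $o\otimes\ell$ multiplies the three outputs by the same positive constant.
\end{proof}

Any solution of \eqref{ode} on $[0,\infty)$ becomes quiet when a zero first coordinate is added. So \eqref{readout} reproduces it in full, even if it is chaotic or unbounded.

\subsection{Undecidability of parameter convergence and of excitation levels}
We now apply Theorem~\ref{thm:embed} to the search for a root in \eqref{DPRM}.

\begin{theorem}\label{thm:main}
For each $\delta\in(0,\frac12)\cap\Q$, there are one linear regressor with rational matrices and a computable sequence of rational initial values $z_m$ with $V(z_m)\le2$ such that the solution of \eqref{reg} from $z_m$ has the following properties.
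\begin{enumerate}
\item[(i)] If $m\notin\Halt$, then $\tilde\theta(t)\to(1,1,0,\ldots,0)$ and $t\|x(t)\|\to2^{-1/2}$. For all $t\ge0$, one has $\lambda(t)\le\delta$ and $\|x(t)\|\le\delta$.
\item[(ii)] If $m\in\Halt$, then $z(t)\to0$ exponentially, $\lambda(t)>\frac12$ for all large $t$, and $\|x(t)\|\ge\frac12$ for some $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:embed}, with $\delta/2$ in place of $\delta$, to the equation and the initial values of Lemma~\ref{lem:search}. Denote the resulting state and regressor by $x^\circ$ and $Y^\circ$. Choose $\Lambda$ such that $\|Y^\circ(x^\circ)\|^2\le\Lambda\|x^\circ\|^2$ for all $x^\circ$. Since $\dot V=-\|x^\circ\|^2$, we have $\int_0^\infty\|x^\circ\|^2\mathrm dt\le2$.

2a) \textit{Excitation that the update law ignores.} Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $l=2,\ldots,p$, append a state $x^{(l)}\in\R^2$ with $x^{(l)}(0)=\frac\delta{2p}\mathbf e_1$. In its two rows, the regressor has the entry $\gamma Jx^{(l)}$ in column $l$ and zeros elsewhere. The integer $\gamma$ is chosen such that $\frac12(\frac{\gamma\delta}{2p})^2\ge2\Lambda+1$.

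The extended regressor $Y$ is linear. As $x^{(l)\top}Jx^{(l)}=0$, the evolution of $(x^\circ,\tilde\theta)$ is unchanged, and $\|x^{(l)}(t)\|=\frac\delta{2p}\exp(-t)$. So all claims that do not concern $\lambda$ follow from Theorem~\ref{thm:embed}.

2b) \textit{Excitation level.} The first column of $Y$ has norm $\|x^\circ\|$. For $m\notin\Halt$, this gives $\lambda(t)\le\int_0^\infty\|x^\circ\|^2\mathrm dt\le\delta$.

Now let $m\in\Halt$ and $\vartheta=(\vartheta_1,\bar\vartheta)\in\R\times\R^{p-1}$. Young's inequality gives
\[
\|Y^\circ\vartheta\|^2\ge\big(\tfrac12\vartheta_1^2-\Lambda\|\bar\vartheta\|^2\big)\|x^\circ\|^2 .
\]
The appended rows contribute at least $(2\Lambda+1)\|\bar\vartheta\|^2$ to the integral of $\|Y\vartheta\|^2$. Therefore,
\[
\int_0^\infty\|Y\vartheta\|^2\mathrm dt\ge\frac{\vartheta_1^2}2\int_0^\infty\|x^\circ\|^2\mathrm dt+\|\bar\vartheta\|^2 .
\]
The integral on the right exceeds $1$, so $\lim_{t\to\infty}\lambda(t)>\frac12$.
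\end{proof}

\begin{corollary}\label{cor:main}
For the fixed loop of Theorem~\ref{thm:main}, none of the following properties can be decided from a rational $z(0)$:
\begin{enumerate}
\item[(a)] the estimate $\hat\theta$ converges to $\theta$;
\item[(b)] the tracking error converges exponentially;
\item[(c)] the excitation level $\lambda$ reaches $\frac12$;
\item[(d)] CL with the third method in \eqref{three}, activated once $\lambda\ge\frac12$, identifies $\theta$.
\end{enumerate}
Moreover, no computable function $T:\N\to\N$ satisfies $\lambda(T(m))\ge\frac12$ for all $m\in\Halt$. Likewise, none satisfies $\|e(t)\|<\frac12$ for all $m$ and all $t\ge T(m)$.
\end{corollary}

\begin{proof}
For $z(0)=z_m$, each of (a)--(d) is equivalent to $m\in\Halt$. For (d), note that CL is never activated if $m\notin\Halt$.

All these solutions of \eqref{reg} stay in the ball $\|z\|\le2$, on which the vector field has a known Lipschitz constant. Euler's method thus computes $\lambda(T(m))$ and $\max_{t\le T(m)}\|e(t)\|$ to any accuracy. If either function $T$ existed, the respective quantity would be at least $\frac12$ for $m\in\Halt$ and at most $\delta$ otherwise. This would decide $\Halt$.
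\end{proof}

The last statement shows that the conclusion $e(t)\to0$ of Barbalat's lemma cannot be supplemented by a computable settling time, whichever proof is used.

\begin{remark}
A high gain does not restore decidability. For a linear regressor, if $z(t)$ solves \eqref{reg}, then $kz(kt)$ solves \eqref{loop} with $x_{\mathrm r}\equiv0$, $K=kI$ and $\Gamma=I$, and its excitation level is $k\lambda(kt)$. So the same plant serves for every rational $k>0$, with initial values and thresholds scaled by $k$.
\end{remark}

\subsection{Finite excitation as a rank condition}
In \cite{KR}, any positive excitation level counts as FE. For polynomial regressors, this property is decidable by a known argument on ascending chains \cite{NY,Bor}. We include it to show that the threshold in Corollary~\ref{cor:main}(c) is needed.

\begin{theorem}\label{thm:poly}
In \eqref{loop}, let $Y$ be a rational polynomial and let $K,\Gamma,z(0)$ be rational. Let $x_{\mathrm r}$ consist of components of a bounded solution of a given problem of the form \eqref{ode}. Then either $\lambda(t)>0$ for all $t>0$, or $\lambda\equiv0$. An algorithm decides which case holds.
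\end{theorem}

\begin{proof}
Together with the reference generator, \eqref{loop} is a rational polynomial system with some state $Z$. Let $Y^{[j]}(Z)$ be the $j$th Lie derivative of $Y(x)$ along it. Let $\mathcal M_j$ be the $\Q[Z]$-module generated by the rows of $Y^{[0]},\ldots,Y^{[j]}$.

By Hilbert's basis theorem, $\mathcal M_{j_0+1}=\mathcal M_{j_0}$ for some $j_0$, which can be found with Gr\"obner bases. By the product rule, $\mathcal M_{j_0}$ is closed under the Lie derivative and contains the rows of all $Y^{[j]}$. Solutions are analytic. So for any $t>0$, the function $Y(x(\cdot))\vartheta$ vanishes on $[0,t]$ if and only if $Y^{[j]}(Z(0))\vartheta=0$ for all $j\le j_0$. This is a rank test on a rational matrix.
\end{proof}

The example of \cite{KR} uses a piecewise polynomial regressor. In that class, a single kink suffices for undecidability.

\begin{theorem}\label{thm:kink}
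There are a regressor and a computable sequence of rational initial values $z_m$ for \eqref{reg} with the following properties. All entries of the regressor are rational linear forms, except for one entry $\max\{0,\ell^\top x\}$ with rational $\ell$. For each of the three methods in \eqref{three}, $T^\star<\infty$ if and only if $m\in\Halt$. CL activated at $T^\star$ identifies $\theta$ if and only if $m\in\Halt$.
\end{theorem}

\begin{proof}
Take $x^\circ$, $Y^\circ$ and $\ell$ from Theorem~\ref{thm:embed} and Lemma~\ref{lem:search}. Append states $x^{(l)}$ as in 2a), now for all $l=1,\ldots,p$ and with $\gamma=1$. Append one more scalar state and one more parameter, with initial state $0$ and initial estimation error $1$. The only nonzero entry of the new row and the new column is their common entry $\max\{0,\ell^\top x^\circ\}$. The evolution of $x^\circ$ and $\tilde\theta_1,\ldots,\tilde\theta_p$ is unchanged.

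If $m\notin\Halt$, the last column vanishes for all times. All matrices in \eqref{three} then annihilate the last unit vector. Hence, $T^\star=\infty$ and $\tilde\theta_{p+1}\equiv1$.

If $m\in\Halt$, the new entry is positive on $[j-1,j]$ for large $j$. The vectors $x^{(l)}$ never vanish and rotate at the rates $|\tilde\theta_l|\le2$. On a window, each of them stays within the angle $1<\frac\pi2$ of its direction at the midpoint, so its integral is nonzero. The appended rows thus give $Y(x(j))$ and $\mathcal Y(j)$ full column rank, and all three matrices in \eqref{three} are positive definite. Hence, $T^\star<\infty$, and CL converges as recalled in Subsection~\ref{sec:data}.
\end{proof}

So far, the initial estimation error was prescribed exactly. For Lipschitz regressors, one sign suffices.

\begin{theorem}\label{thm:two}
There are a globally Lipschitz, semialgebraic regressor with $p=2$ and a computable sequence of rational states $x_m$ with the following property. Consider \eqref{loop} with $x_{\mathrm r}\equiv0$, $x(0)=x_m$ and $K=kI$. For all $k>0$, all $\Gamma\succ0$ and all $\theta\in\R^2$ with $\theta_1<\hat\theta_1(0)$, the level $\lambda$ becomes positive if and only if $m\in\Halt$.
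\end{theorem}

\begin{proof}
Take $\xi$ and $\Omega$ from 1a) for the equation of Lemma~\ref{lem:search} and $\delta=\frac14$. Let $x_m=\xi(0)$, and let $\ell$ be the coordinate vector with $\ell^\top\xi=-q/3$. The two columns of the regressor are
\[
Y_1(x)=-\Omega(x/\|x\|)\,x,\qquad Y_2(x)=\max\{0,\ell^\top x\}\,\mathbf e_1,
\]
with $Y_1(0)=0$. The map $Y_1$ is positively homogeneous of degree one and smooth away from zero, hence globally Lipschitz.

While $\ell^\top x\le0$, we have $Y(x)^\top x=0$. During this time, $\tilde\theta$ is constant and $x(t)=\exp(-kt)\,\xi(\tilde\theta_1t)$, where $\tilde\theta_1>0$. If $m\notin\Halt$, then $q>0$ by 1e). So $Y_2(x(t))\equiv0$ and $\lambda\equiv0$.

If $m\in\Halt$, then $q$ has a first zero by 1f), and $q'=-1$ there by \eqref{blockQ}. At the corresponding time $t_0$, the $C^1$ function $\ell^\top x$ has a positive derivative. Thus, $Y_2\ne0$ just after $t_0$. At $t=0$, we have $Y_2=0$ and $Y_1=-\xi'(0)\ne0$, since $q'(0)>0$. The two columns are therefore linearly independent functions on $[0,t]$ for $t>t_0$, that is, $\lambda(t)>0$.
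\end{proof}

In particular, FE remains undecidable in this class when $\theta$ is known only to lie in a box with nonempty interior. This holds whether FE is requested for all or for some $\theta$ in the box.

\subsection{Contextualization w.r.t.\ earlier work}\label{sec:context}
\textit{A-priori guarantees.} Suppose that a training segment is replayed and that the integral of $Y^\top Y$ along one period of it is positive definite. Then \cite[Thm.~2]{KR} gives FE from every $z(0)$. If this integral is singular, then $z(0)=0$ gives $\lambda\equiv0$. So the offline test, taken over a full period, decides whether FE occurs for \emph{all} initial errors. Our results concern prescribed initial errors, or sets of them, when the test fails, as it does for our zero reference. Corollary~\ref{cor:main} shows that the time bound of \cite[Thm.~3]{KR} then has no computable counterpart for a given excitation level.

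\textit{Adaptive dynamics.} Bursting in the absence of persistent excitation is described in \cite{And}, and chaos in an undermodeled discrete-time loop in \cite{MB}. The dependence of limiting estimates on initial data is studied in \cite{Krs,Tow}. We know of no earlier undecidability result for the loop \eqref{loop}.

\textit{Undecidability.} Many control problems for nonlinear or hybrid systems are undecidable \cite{BT}. Polynomial differential equations simulate Turing machines \cite{GCB}, and so does replicator learning in games \cite{AFP}. Our proof borrows two devices from work on the Euler equations that builds on \cite{Tao}. These are the stereographic compactification in 1a), used in \cite{CMP}, and the lifting of polynomial flows on spheres to quadratic ones, which underlies \eqref{S} and is used in \cite{TdL}. Lemma~\ref{lem:search} adapts the method of \cite{Ric}; see also \cite{Mat,Lac}.

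Those flows conserve energy, whereas \eqref{reg} dissipates it whenever $x\neq0$ and must use the same $Y$ in both equations. The new ingredients are the regressor \eqref{Y}, which meets these constraints, and the identities \eqref{rho} and \eqref{energy}. The identities make the estimate stall exactly in the quiet case and reach exactly the true value in the firing case.

\textit{Scope.} The plant order in Theorem~\ref{thm:main} is fixed but very large, and the matrices $A_l$ are specially designed. We make no claim for low orders, for single-input plants, for adaptation of all matrix entries, or for CL whose data term acts from the start. We also do not show that Theorem~\ref{thm:main}(i) survives perturbations of $z_m$. Whether Theorem~\ref{thm:two} has an analogue for linear regressors and a positive threshold remains open.

\section{Example}
The simplest instance of Theorem~\ref{thm:embed} can be evaluated by hand. Take $d=1$, $f=0$ and a rational $y_0=\epsilon\ge0$. For $\epsilon=0$, the solution is quiet, so the estimate converges to a wrong value. For every $\epsilon>0$, it is firing, so the same plant is identified exactly.

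In the second case, $\Sigma=\epsilon\tau\le2\epsilon s$. The bounds on $q$ and $\sigma$ from 1e) therefore apply for $s\le1/(2\epsilon)$. They give $\|x\|\le\delta$ and $\dot s\le2r\le\delta\exp(-3s/5)$. Integrating shows that
\[
\|x(t)\|\le\delta\quad\text{for all}\quad t\le\tfrac5{3\delta}\Big(\exp\big(\tfrac3{10\epsilon}\big)-1\Big).
\]
For $\delta=\frac1{10}$ and $\epsilon=\frac1{100}$, the tracking error stays within $\frac1{10}$ for more than $10^{14}$ time units, although the nominal time constant is one. It later rises to at least $\frac12$, after which both errors vanish exponentially.

\section*{Appendix}
\begin{lemma}\label{lem:search}
There are a polynomial map $f$ with integer coefficients and a computable map $m\mapsto y_0\in\Z^d$ such that the solution of \eqref{ode} exists on $[0,\infty)$, is firing if $m\in\Halt$, and is quiet if $m\notin\Halt$.
\end{lemma}

\begin{proof}
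a) \textit{A real test function.} Write $\omega=(\omega_0,\bar\omega)$ with $\bar\omega=(\omega_1,\ldots,\omega_\kappa)$. With $P$ from \eqref{DPRM}, let
\begin{align*}
\Psi(\omega)&=\sin^2\omega_0+\textstyle\sum_{j=1}^\kappa\sin^2(\omega_0\omega_j),\\
E_m(\omega)&=(\omega_0-3)^2+2P(m,\bar\omega)^2+2Q^2\,\Psi(\omega),
\end{align*}
where $Q=C_0(1+m^2+\|\bar\omega\|^2)^{C_0}$ for an integer $C_0$ fixed below. If $m\in\Halt$ and $P(m,\mathbf n)=0$, then $E_m(\omega^\star)=(\pi-3)^2<\frac14$ at $\omega^\star=(\pi,\mathbf n)$.

If $m\notin\Halt$, we claim that $E_m\ge1$ everywhere. We may assume $|\omega_0-3|\le1$, so that $|\omega_0-\pi|\le\frac\pi2|\sin\omega_0|$. Let $\mathbf n$ be an integer point nearest to $\bar\omega$. Then
\begin{align*}
|\omega_j-\mathbf n_j|&\le\tfrac12|\sin\pi\omega_j|\le\tfrac12|\sin\omega_0\omega_j|+\tfrac12|\omega_j||\omega_0-\pi|\\
&\le(1+|\omega_j|)\sqrt\Psi .
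\end{align*}
By the mean value theorem, $|P(m,\mathbf n)-P(m,\bar\omega)|\le Q\sqrt\Psi$ for a sufficiently large $C_0$ that depends only on $P$. As $|P(m,\mathbf n)|\ge1$, we get $1\le(|P(m,\bar\omega)|+Q\sqrt\Psi)^2\le E_m(\omega)$.

b) \textit{A search curve.} Let $\omega_j(\tau)=\tau\sin(\tau^{2j+1})$ for $j=0,\ldots,\kappa$. Fix any $\omega^\star\in\R^{\kappa+1}$ and $T>1+\|\omega^\star\|$, and put $\tau_{-1}=T$. On $[\tau_{j-1},\tau_{j-1}+2\pi T^{-2j}]$, the phase $\tau^{2j+1}$ advances by at least $2\pi$. So we can successively choose $\tau_j$ in this interval with $\omega_j(\tau_j)=\omega_j^\star$.

On these intervals, the derivative of $\omega_i$ is $O(T^{2i+1})$. Hence, step $j$ changes each $\omega_i$ with $i<j$ by $O(1/T)$. It follows that $\tau_\kappa=T+O(1)$ and $\|\omega(\tau_\kappa)-\omega^\star\|=O(1/T)$ as $T\to\infty$.

c) \textit{The dichotomy.} Let
\[
G(\tau)=\exp\big(\tau\,(1-2E_m(\omega(\tau)))\big)>0 .
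\]
If $m\notin\Halt$, then $G(\tau)\le\exp(-\tau)$ and $\int_0^\infty G\,\mathrm d\tau\le1$. If $m\in\Halt$, then $E_m\le\frac14$ on a ball around the point $\omega^\star$ from a). By b), for every large $T$, the curve lies in the concentric ball of half the radius at a time $\tau_\kappa\geq T$. Its speed near that time is $O(T^{2\kappa+1})$. So it remains in the larger ball for a duration of at least a constant times $T^{-2\kappa-1}$, during which $G\ge\exp(T/2)$. Hence, $\int_0^\infty G\,\mathrm d\tau=\infty$.

d) \textit{The differential equation.} Let $y$ consist of $G$ as its first component, of $m$ and $\tau$, and of the sines and cosines of $\tau^{2j+1}$ $(0\le j\le\kappa)$, $\omega_0$ and $\omega_0\omega_j$ $(1\le j\le\kappa)$. By the chain rule, the derivative of each component is a polynomial in $y$ with integer coefficients that do not depend on $m$. At $\tau=0$, all arguments of $\exp$, $\sin$ and $\cos$ vanish. So the entries of $y_0$ lie in $\{0,1,m\}$.
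\end{proof}

\end{document}
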